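# Distribution of the return probability in the critical random matrix ensemble at weak hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample-to-sample fluctuations of the return probability for Gaussian critical power-law random banded matrices of unitary symmetry. The hopping strength $b$ tends to zero, while the time $t$ and the size $N$ are exponentially large in $1/b$. We prove that the spectral weights of the initial site follow a fragmentation process and that their phases become independent. Suppose that the potential at the initial site is conditioned to lie in a narrow window and that $1\ll b\ln\min(N,t)\le c_1\ln(1/b)$, with a small constant $c_1$. Then the return probability, divided by its mean, exceeds $y$ with limiting probability $(1+2y)^{-3/2}$. In the same range of sizes, its rescaled infinite-time average has the inverse chi-squared law with three degrees of freedom. For the time average, an upper restriction of order $\ln(1/b)$ is shown to be necessary.

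## 1. Introduction

At an Anderson transition the eigenfunctions are multifractal [1], and a particle placed on one site leaves it anomalously slowly. The disorder-averaged return probability is expected to decay as a power of time, with an exponent that in one dimension equals the fractal dimension $d_2$ [2]. Kravtsov, Ossipov and Yevtushenko [3] checked this for critical power-law random banded matrices [4], to second order of a virial expansion in the hopping strength $b$. At the band centre $d_2=\pi b/\sqrt2+O(b^2)$.

These results concern the mean. In a single sample the return amplitude is an interference sum,
$$a_N(t)=\langle e_0,e^{-iH_Nt}e_0\rangle=\sum_n w_ne^{-iE_nt},\qquad w_n=|\psi_n(0)|^2 .\tag{1}$$
Many comparable weights with random phases would give $p_N(t)=|a_N(t)|^2$ an exponential distribution. We ask what replaces this law at criticality. In the limit of strong multifractality made precise in Theorem 2, the answer is
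$$\mathbf P\big(p_N(t)>y\,\mathbf E p_N(t)\big)\longrightarrow(1+2y)^{-3/2},\qquad y\ge0.\tag{2}$$

We use the ensemble of [3]. The matrix $H$ is Hermitian, indexed by $\mathbb Z$, and has independent entries on and above the diagonal. The potentials $v_x=H_{xx}$ have density $\rho(v)=e^{-v^2}/\sqrt\pi$. The other entries are centred circular complex Gaussians with $\mathbf E|H_{xy}|^2=\sigma_{xy}^2$, where
$$\sigma_{xy}=\frac{b\,\kappa_{|x-y|}}{\sqrt2\,|x-y|},\qquad \kappa_n\ge C_0^{-1},\quad|\kappa_n-1|\le C_0/n .\tag{3}$$
The short-range profile $\kappa$ is otherwise arbitrary. We write $H_\Omega$ for the restriction to a set $\Omega$, and $H_N$ for the restriction to $[-N,N]$.

The closest earlier work is Levitov's resonance renormalization [5], as developed by Mirlin and Evers [6]. They derived heuristically a kinetic equation for inverse participation ratios, the exponents (5) below, and the tail exponent $3/2$ of the participation ratio distribution. Fyodorov, Kupiainen and Webb [7] analysed this recursion rigorously, but left open its derivation from the matrix. For a related kicked model, Chen, Lemarié and Gong [8] proposed that the $q$-th moment of the return probability decays as $t^{-qd_2}$. The rigorous localization-length bounds of Fan, Yang and Yin [9] concern the opposite regime of wide bands.

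Here the kinetic equation is derived from the Gaussian matrix itself, for the joint law of all the weights $w_n$ and to all orders in $b\ln N$. To our knowledge this derivation and the law (2) are new. The explicit solution of the kinetic equation is borrowed from the theory of inelastic gases [10], as is the idea of proving convergence to it with a moment of order between 2 and 3 [11].

Section 2 states the results. Sections 3 and 4 contain the resolvent estimates. Section 5 describes one doubling of the system, and Section 6 derives the kinetic equation. The phases are treated in Section 7, and the limit laws are computed in Section 8. Appendix A proves an auxiliary bound, and Appendix B shows that the scaling fails in larger systems.

## 2. Return probability and fragmentation of the spectral weights

Start with one unit mass. Let every mass $m$ split, independently of the others, into $\theta m$ and $(1-\theta)m$ at rate
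$$\nu(d\theta)=\frac{d\theta}{2\pi[\theta(1-\theta)]^{3/2}},\qquad0<\theta<1 .\tag{4}$$
Since $\int\min(\theta,1-\theta)\,d\nu<\infty$, this defines a mass-conserving homogeneous fragmentation $(m_j(s))_j$, the limit of the finite-rate processes obtained by truncating $\nu$ [12]. Up to a constant, $\nu$ is the dislocation measure of the Brownian fragmentation. For $q>1$,
$$\mathbf E\sum_jm_j(s)^q=e^{-\tau(q)s},\qquad\tau(q)=\int\big(1-\theta^q-(1-\theta)^q\big)d\nu=\frac{2\,\Gamma(q-\frac12)}{\sqrt\pi\,\Gamma(q-1)} .\tag{5}$$

A *test function* is a map $\varphi:[0,1]\to\mathbb C$ with $\varphi(0)=1$, $|\varphi|\le1$ and Lipschitz constant at most $K$, where $K\ge1$. Then $\varphi_s(w)=\mathbf E\prod_j\varphi(wm_j(s))$ is a test function with the same $K$. Conditioning on the first split of the truncated process and removing the truncation gives
$$\partial_s\varphi_s=\mathcal L\varphi_s,\qquad\mathcal L\varphi(w)=\int\Delta(w,\theta)\,d\nu,\qquad\Delta(w,\theta)=\varphi(\theta w)\varphi((1-\theta)w)-\varphi(w).\tag{6}$$
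Here $|\Delta|\le2Kw\min(\theta,1-\theta)$, so $|\partial_s\varphi_s(w)|\le CKw$.

Put
$$\ell=\ln(1/b),\qquad c=10^{-4},\qquad d(v)=\frac{\pi b}{\sqrt2}e^{-v^2},\qquad T=\min(N,t).$$
The infinite-time average of $p_N(t)$ is $\bar p_N=\sum_nw_n^2$.

**Theorem 1.** *There are $C$ and $b_0>0$, depending only on $C_0$, such that the following holds for $b<b_0$.*

*(a) Let $0\in\Omega\subset\mathbb Z$ with $b\ln(1+\operatorname{diam}\Omega)\le2\ell^2$. Let $w_n$ be the weights of $H_\Omega$ at $0$, and let $s=\pi\rho(v_0)\sum_{y\in\Omega\setminus0}\mathbf E|H_{0y}|$. For every test function,*
$$\mathbf E\,\Big|\mathbf E\Big[\prod_n\varphi(w_n)\,\Big|\,v_0\Big]-\varphi_s(1)\Big|\le CK^2b^c .$$
*For $\Omega=[-N,N]$ one has $s=d(v_0)\ln N+O(b)$.*

*(b) Let $N,t\ge b^{-2}$, $b\ln T\le\ell^2$ and $s=d(v_0)\ln T$. For $\xi\in\mathbb C$ let $\varphi(w)=J_0(|\xi|w)$, with $J_0$ the Bessel function. For every interval $\mathcal I$,*
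$$\Big|\mathbf E\Big[1_{\mathcal I}(v_0)\big(e^{i\operatorname{Re}\bar\xi a_N(t)}-\varphi_s(1)\big)\Big]\Big|\le C(1+|\xi|)^2b^c .$$

Part (b) says that $a_N(t)$ is close in law to $Z_s=\sum_jm_j(s)e^{i\vartheta_j}$, with independent uniform phases $\vartheta_j$.

**Theorem 2.** *Fix $E_0\in\mathbb R$ and condition on $|v_0-E_0|\le b^{c/2}$. Let $b\to0$ with $N,t\ge b^{-2}$ and $s=d(E_0)\ln T\le c\ell/16$. Then*
$$\mathbf Ep_N(t)\sim e^{-s},\qquad\mathbf Ep_N(t)^2\sim3e^{-15s/8}-2e^{-2s}.\tag{7}$$
*If also $s\to\infty$, then (2) holds. Under the same hypotheses, including $s\to\infty$, but with $T$ replaced by $N$, the variable $e^s\bar p_N$ converges in law to $1/\chi_3^2$.*

In particular, the second moment decays with exponent $\frac{15}8d(E_0)$, so the rule proposed in [8] does not extend to this regime.

**Theorem 3.** *Let $b\to0$ with $N\ge b^{-2}$ and $b\ln N\le\ell^2$, without conditioning. Then $\mathbf P(\bar p_N\ge b^5)\to1$. Hence $N^{d(v_0)}\bar p_N\to\infty$ in probability if also $b\ln N/\ell\to\infty$.*

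## 3. Coupling of two regions: a golden rule estimate

Throughout, $b$ is small, $\delta=10^{-3}$, and $X\lesssim X'$ means $X\le C\ell^CX'$. All lengths called $L$ or $R$ have logarithm at most $2\ell^2/b$. For a function $\eta\ge0$ on the sites, put $\|\psi\|_\eta^2=\sum_x\eta(x)|\psi(x)|^2$. We identify such functions with diagonal matrices.

The *resolvent with absorption $\eta$ and deleted set $B$* is the inverse of $H_\Omega-E-i\eta$ on $\Omega\setminus B$, extended by zero. Here $\Omega$ is finite and $\eta\ge0$ is deterministic. For constant $\eta$ we write $z=E+i\eta$.

### 3.1. Standard facts

Let $\mathcal G(z)$ be the resolvent with one site $y$ deleted, and put
$$u_y(z)=e_y-\mathcal G(z)He_y,\qquad f_y(z)=z+\langle He_y,\mathcal G(z)He_y\rangle .$$
Neither depends on $v_y$. We write $u_y^\eta$ for the same vector with absorption $\eta$. For real $E$ one has $f_y'=\|u_y\|^2$.

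Almost surely the eigenvalues of $H_\Omega$ are the roots of $f_y(E)=v_y$, one in each gap of the spectrum of $H_{\Omega\setminus y}$. The eigenvectors are $u_y(E_n)$, and their weights at $y$ are $1/f_y'(E_n)$. Changing variables from $v_y$ to $E_n$ gives, for $\Phi\ge0$ not depending on $v_y$,
$$\mathbf E\sum_n|\psi_n(y)|^2\Phi(E_n)=\int\mathbf E\big[\rho(f_y(E))\Phi(E)\big]dE .\tag{8}$$
Also $\mathbf E\sum_n|\psi_n(y)|^2(E_n-v_y)^2\le Cb^2$, so the energies $|E_n|>\ell/2$ carry mean weight $O(b^2)$. Consequently, if $0\le\Phi\le1$,
$$\mathbf E\sum_n|\psi_n(y)|^2\Phi(E_n)\lesssim\sup_E\mathbf E\Phi(E)+b^2 .\tag{9}$$

The next bounds use only the randomness of the potentials and hold for any fixed hopping. The number $\mathcal N$ of eigenvalues in an interval $J$ obeys the Wegner and Minami estimates [13]:
$$\mathbf E\mathcal N\le C|J||\Omega|,\qquad\mathbf E\,\mathcal N(\mathcal N-1)\le C(|J||\Omega|)^2 .\tag{10}$$
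For any resolvent $G$ and any deterministic function $A\ge0$, we have (Appendix A)
$$\mathbf E\operatorname{Im}G_{xx}\le C,\qquad\mathbf P\big(\|A^{1/2}GA^{1/2}\|>k\big)\le C\operatorname{tr}A/k .\tag{11}$$

Finally, let $G$ and $\tilde G$ have absorptions $\eta+\eta'$ and $\eta'$, and put $Y=\|\eta^{1/2}\tilde G\eta^{1/2}\|$. Then
$$\tilde G-G=-i\tilde G\eta G=-iG\eta\tilde G=-iG\eta G-G\eta\tilde G\eta G .$$
Together with $\|(\eta+\eta')^{1/2}G(\eta+\eta')^{1/2}\|\le1$, this gives
$$\|(\tilde G-G)g\|_\eta\le Y\|Gg\|_\eta,\qquad\|(\tilde G-G)g\|_{\eta+\eta'}\le\|\tilde Gg\|_\eta,\tag{12}$$
$$|\langle g',(\tilde G-G)g\rangle|\le(1+Y)\|G^*g'\|_\eta\|Gg\|_\eta .\tag{13}$$
Taking $g=He_y$ shows that (12) also compares the corresponding vectors $u_y$.

### 3.2. The estimate

Split $\Omega=I\sqcup O$. Let $W$ be the Hermitian matrix formed by the entries of $H$ that connect $I$ and $O$. Put $A(x)=\sum_{y\in O}\sigma_{xy}^2$ on $I$ and $A=0$ on $O$.

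**Lemma 1.** *Let $G$ have any deleted set $B$ and absorption $\eta\ge A$ off $B$. Fix $H_I$ and a vector $\psi$ supported in $I$. Put $g=W\psi$ and $Q=\langle g,Gg\rangle$, so that $\operatorname{Im}Q=\|Gg\|_\eta^2=\|G^*g\|_\eta^2$. Averaging over the remaining entries,*
$$\mathbf E\operatorname{Im}Q\le C\|\psi\|_A^2,\qquad\mathbf P\big(|Q|>k\|\psi\|_A^2\big)\le C/k .$$
*If $\eta>0$ everywhere, then also $\mathbf E\operatorname{Im}Q\le C\,\mathbf E\|\psi-Gg\|_A^2$.*

*Proof.* By Fatou's lemma we may assume $\eta>0$. For $\lambda\ge0$ put $D=1-i\lambda Q$, so that $|D|\ge1$. Put $\hat\psi=\psi-Gg$, and let $G'=(G^{-1}-i\lambda gg^*)^{-1}$ on $\Omega\setminus B$. The rank-one formula gives
$$G'=G+i\lambda D^{-1}Ggg^*G,\qquad G'g=Gg/D,\qquad1/D=1+i\lambda\langle g,G'g\rangle .$$
Write $Q=\sum_{x\in I,\,y\in O\setminus B}\overline{\psi(x)}H_{xy}(Gg)(y)$. Since $\partial(Gg)/\partial H_{yx}=\hat\psi(x)Ge_y$, Gaussian integration by parts yields
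$$\mathbf E\frac QD=\sum_{x,y}\sigma_{xy}^2\,\overline{\psi(x)}\;\mathbf E\Big[G'_{yy}\frac{\hat\psi(x)}D\Big].$$

As functions of $v=v_y$, the last two factors are $1/(v-\zeta)$ and $(\alpha v+\beta)/(v-\zeta)$, with the same $\zeta$ in the upper half-plane. Moreover,
$$\Big|\int\frac{\alpha v+\beta}{(v-\zeta)^2}\rho(v)dv\Big|\le C\frac{|\alpha|+|\beta|}{1+|\zeta|}\le C'\int\Big|\frac{\alpha v+\beta}{v-\zeta}\Big|\rho(v)dv .$$
For the first inequality, move the contour to $\operatorname{Im}v=-1$. For the second, keep only $|v|\le1$. Hence
$$|\mathbf E(Q/D)|\le C\|\psi\|_A\big(\mathbf E\|\hat\psi\|_A^2\big)^{1/2}.\tag{14}$$

The two norms on the right differ by at most $(\mathbf E\operatorname{Im}Q)^{1/2}$, because $\eta\ge A$. Taking $\lambda=0$ therefore proves both bounds on the mean. It also shows that the right side of (14) is at most $C\|\psi\|_A^2$.

Finally, $\operatorname{Im}(Q/D)=(\operatorname{Im}Q+\lambda|Q|^2)/|D|^2$ is nonnegative, and it is at least $1/(4\lambda)$ when $\lambda|Q|\ge1$. This gives the tail bound. ∎

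We can polarize the tail bound and remove the absorption $A$ by (13). For $\operatorname{Im}z\ge0$ and vectors $\psi,\psi'$ on $I$ that depend only on $H_I$, the result is
$$|\langle W\psi',G(z)W\psi\rangle|\le\Xi\,(1+Y)\|\psi\|_A\|\psi'\|_A,\qquad Y=\|A^{1/2}G(z)A^{1/2}\|,\tag{15}$$
where the random variable $\Xi$ satisfies $\mathbf P(\Xi>k\mid H_I)\le C/k$.

## 4. Localization at a given scale

The sum of $\sigma_{xy}^2$ across a cut at scale $R$ is of order $b^2\ln R$. Since $\ln R$ can be of order $1/b$, the logarithm has to be removed.

**Lemma 2.** *Let $y\in\Omega$, $\eta\ge\eta_0$, $R\ge b^{-\delta}$ and $\eta_0R\ge b^{1-\delta/3}$. Then*
$$e(R):=\mathbf E\frac{\|u_y^\eta1_{|x-y|>R}\|_\eta^2}{\|u_y^\eta\|_\eta^2}\le\frac{Cb^2}{\eta_0R}.$$

*Proof.* Let $\chi=Ge_y$, with no site deleted. By the Schur formula, $\chi=u_y^\eta/(v_y-f)$ with $\operatorname{Im}f=\|u_y^\eta\|_\eta^2$. Therefore
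$$P(x):=\frac1\pi\mathbf E\int|\chi(x)|^2dv_y=\mathbf E\frac{|u_y^\eta(x)|^2}{\|u_y^\eta\|_\eta^2},\qquad\sum_x\eta(x)P(x)=1 .$$

Take $I=\{x\in\Omega:|x-y|\le k\}$. Let $\chi_1=G_1e_y$, where $G_1$ has absorption $\eta+A$, and let $\chi_0$ be the same vector with $W$ set to zero. By (12), $\|\chi_1-\chi\|_{\eta+A}\le\|\chi\|_A$. Since $\chi_1=\chi_0-G_1W\chi_0$, the last part of Lemma 1 gives, for each fixed $v_y$,
$$\mathbf E\|\chi_1-\chi_0\|_{\eta+A}^2\le C\,\mathbf E\|\chi_1\|_A^2\le4C\,\mathbf E\|\chi\|_A^2 .$$
The vector $\chi_0$ vanishes on $O$. Integrating over $v_y$, we obtain
$$e(k)\le Cb^2\sum_{|x-y|\le k}\frac{P(x)}{k+1-|x-y|}.$$
Average over the integers $k\in[R/2,R]$ and treat $|x-y|\le R/4$ separately. For any $R\ge2$ this gives
$$e(R)\le\frac{Cb^2}{\eta_0R}\big(1+e(R/4)\ln R\big).$$
Under our hypotheses $b^2\ln R/(\eta_0R)\lesssim b^{\delta/3}$. Iterating $6/\delta$ times from the bound $e\le1$ gives $e(R/4)\lesssim b^{1+\delta/3}$. Hence $e(R/4)\ln R\le1$. ∎

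From now on $L\ge b^{-1/4}$ is an integer, $0\in\Omega$ and $I=\Omega\cap[-L,L]$. Define
$$R=b^{3\delta}L,\qquad r=\frac{b^{1-\delta}}L,\qquad r_1=\frac bR,\qquad\omega(x)=\frac1{\big||x|-L-\frac12\big|}.$$
For $x,x'$ on opposite sides of the cut, $\sigma_{xx'}^2\le Cb^2\omega(x)\omega(x')$. Also $A\le Cb^2\omega$, and this remains true if $I$ and $O$ are exchanged. On $[-2L,2L]$ we have $\omega\ge1/(2L)$ and $\operatorname{tr}\omega\lesssim1/b$. In particular, $\operatorname{tr}A\lesssim b$.

Let $u^\eta$ be the vector $u_0^\eta$ of $H_I$, with $\eta=\eta_0+A$ and $\eta_0L\ge b^{1-\delta/2}$. Apply Lemma 2 at radius $L/2$, and use $A\le Cb^2/L$ inside this radius. This gives
$$\gamma:=\|u^\eta\|_A/\|u^\eta\|_\eta,\qquad\mathbf E\gamma^2\le Cb^2/(\eta_0L).\tag{16}$$

Call a site $y$ *interior* if $\omega(y)\le1/(2R)$. Call a vector $u$ on $[-2L,2L]$ *concentrated at $y$* if
$$L\,\|u1_{|x-y|>R}\|_\omega^2\le b^{2/5}\|u\|^2 .$$
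For interior $y$, this implies $\|u1_{|x-y|>R}\|^2\le2b^{2/5}\|u\|^2$ and $\|u\|_\omega^2\le2\|u\|^2/R$.

**Lemma 3.** *For any subset of $[-2L,2L]$, any interior site $y$ in it and any real $E$, the probability that $u_y(E)$ is not concentrated at $y$ is $\lesssim b^{2\delta}$.*

*Proof.* Take $\eta=\eta_0+b^{3/2}\omega$ with $\eta_0=b^{1-\delta}/R$. Then $\operatorname{tr}\eta\lesssim b^{1/2}$. By (11) and Lemma 2, outside an event of probability $\lesssim b^{2\delta}$, the norm $\|\eta^{1/2}\mathcal G(E)\eta^{1/2}\|$ is at most $b^{1/2-2\delta}$ and the ratio in Lemma 2 is at most $b^{1-\delta}$.

By (12), the vector $u=u_y(E)$ then satisfies $\|u1_{|x-y|>R}\|_\eta^2\le Cb^{1-4\delta}\|u\|_\eta^2$. Since $\eta\le2\eta_0$ for $|x-y|\le R$, the right side is at most $Cb^{1-4\delta}\eta_0\|u\|^2$. Thus $L\|u1_{|x-y|>R}\|_\omega^2\le Cb^{1/2-8\delta}\|u\|^2$. ∎

Concentration also makes the law of a single level smooth. Order the eigenvalues $E_m$ of $H_I$. Let $\mathcal F_m$ be generated by all eigenprojections and by all eigenvalues except $E_m$. Let $\Pi_m$ be the density of $E_m$ given $\mathcal F_m$.

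**Lemma 4.** *The density $\Pi_m$ is log-concave, and for a constant $C_1$,*
$$\mathbf E\sum_mw_m1\{\Pi_m(E_m)>C_1/r_1\}\lesssim b^{2\delta}.$$

*Proof.* On $(E_{m-1},E_{m+1})$, the density is proportional to $e^{-V(E)}\prod_{n\ne m}(E-E_n)^2$. Here $V$ is the Gaussian exponent. It is a convex quadratic, and
$$V''=2\sum_x|\psi_m(x)|^4+\sum_{x\ne x'}\frac{|\psi_m(x)\psi_m(x')|^2}{\sigma_{xx'}^2}\le2+\frac C{b^2}\sum_xx^2|\psi_m(x)|^2 .$$
If $\psi_m$ is concentrated at $0$, then $V''\le C/r_1^2$.

By interlacing, $\sum_{n\ne m}(E_m-E_n)^{-2}\le\operatorname{tr}\mathcal G(E_m)^2$. At fixed $E$, (10) shows that $\operatorname{tr}\mathcal G(E)^2\le1/(4r_1^2)$ except with probability $Cr_1L$.

By (9) and Lemma 3, both properties hold at $E_m$ except for levels of total mean weight $\lesssim b^{2\delta}$. When they hold, $(-\ln\Pi_m)''\le C/r_1^2$ within distance $r_1$ of $E_m$. Then $\Pi_m(E_m+\zeta)+\Pi_m(E_m-\zeta)\ge2e^{-C}\Pi_m(E_m)$ for $|\zeta|\le r_1$. Integrating over $\zeta$ finishes the proof. ∎

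We write $\bar\Pi_m=\min(\Pi_m,C_1/r_1)$. This function is unimodal.

## 5. Spectral weights: one doubling of the system

Let $\Omega\subset[-2L,2L]$, $H^1=H_\Omega$ and $H^0=H_I\oplus H_O$. Write $\mathcal H^j$ for $H^j$ with site $0$ deleted, $\mathcal G^j$ for its resolvent, and $f^j$ for the function $f_0$ of $H^j$. The *old levels* are the pairs $(E_n,w_n)$ of $H_I$. The *new levels* are those of $H^1$, with weights $w^1_k$.

For an eigenvalue $\lambda$ of $H_O$ with unit eigenvector $\chi_\lambda$, put
$$h_\lambda=\frac{\langle\chi_\lambda,Wu_0(\lambda)\rangle}{\|u_0(\lambda)\|},\qquad\theta(\epsilon,h)=\frac12\Big(1+\frac\epsilon{\sqrt{\epsilon^2+4|h|^2}}\Big),\tag{17}$$
where $u_0$ is computed for $H_I$. Call an old level *resonant* if $|E_n-\lambda|\le2r$ for some such $\lambda$. Form a list $\tilde w$ from the old weights by splitting each resonant weight in the proportions $\theta$ and $1-\theta$, where $\theta=\theta(E_n-\lambda,h_\lambda)$ for the nearest $\lambda$.

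**Proposition 1.** *For every test function, which may depend on $v_0$,*
$$\mathbf E\Big|\prod_k\varphi(w_k^1)-\prod_k\varphi(\tilde w_k)\Big|\lesssim Kb^{1+\delta/8}.$$

The error is $o(b)$, as it must be for the errors of about $1/b$ doublings to have a small sum. The proof occupies the rest of this section.

### 5.1. Levels far from the poles

Fix a real $E$. Let $u=u_0(E)$ for $H_I$, let $X=\|u\|^2=(f^0)'(E)$, and put
$$\varepsilon(E)=\frac{|f^1(E)-f^0(E)|}{rX}+\frac{|(f^1)'(E)-X|}X .$$
Let $\mathcal E$ be the event that $E$ is at distance more than $r$ from the spectra of $\mathcal H^0$ and $\mathcal H^1$.

**Lemma 5.** $\mathbf E[1_{\mathcal E}\min(1,\varepsilon(E))]\lesssim b^{1+\delta/8}$.

*Proof.* Put $g=Wu$. Since $u'=\mathcal G^0u$,
$$f^1-f^0=\langle g,\mathcal G^1g\rangle,\qquad(f^1)'-X=\|\mathcal G^1g\|^2+2\operatorname{Re}\langle W\mathcal G^0u,\mathcal G^1g\rangle .$$
On $\mathcal E$ we have $\|\mathcal G^1(E)g\|^2\le2r^{-1}\operatorname{Im}\langle g,\mathcal G^1(E+ir)g\rangle$, and
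$$r\|A^{1/2}\mathcal G^0(E)\|^2\le\beta^2:=2\operatorname{tr}\big(A\operatorname{Im}\mathcal G^0(E+ir)\big).$$
By (11), $\mathbf E\beta^2\lesssim b$. Put $\alpha^2=\|u\|_A^2/(rX)$. Then (15) gives
$$\varepsilon(E)\le\Xi(1+Y)(\alpha^2+\alpha\beta).$$
Here $\Xi$ has the same type of conditional tail as before, and $Y$ is the sum of the norms $\|A^{1/2}GA^{1/2}\|$ for $G=\mathcal G^0(E)$, $\mathcal G^1(E)$ and $\mathcal G^1(E+ir)$.

To bound $\alpha$, use (16) with $\eta_0=b^{\delta/2}r$, so that $\mathbf E\gamma^2\le Cb^{1+\delta/2}$. Outside an event of probability $\lesssim b^{1+\delta/8}$,
$$Y\le b^{-\delta/8},\qquad\beta\le b^{-\delta/8},\qquad\gamma^2\le\tfrac12,\qquad\Xi\le b^{-2}.$$
Then $\|u^\eta\|_A^2\le2\gamma^2\eta_0\|u^\eta\|^2$. The identity $u=u^\eta-i\mathcal G^0(\eta_0+A)u^\eta$ gives
$$\|u-u^\eta\|\le(b^{\delta/2}+b^{\delta/4}\beta)\|u^\eta\|\le\tfrac12\|u^\eta\|,\qquad\|u\|_A\le(1+Y)\|u^\eta\|_A+\eta_0r^{-1/2}\beta\|u^\eta\| .$$
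Hence $\alpha\le\bar\alpha:=C(b^{\delta/8}\gamma+b^{\delta/2}\beta)$.

The variables $\bar\alpha$ and $\beta$ depend only on $H_I$, and $\mathbf E(\bar\alpha^2+\bar\alpha\beta)\lesssim b^{1+3\delta/8}$. Since $\mathbf E[\min(\Xi,b^{-2})\mid H_I]\le C\ell$, the lemma follows. ∎

On $\mathcal E$ we have $|(f^1)''|\le4(f^1)'/r$ within distance $r/2$ of $E$. Suppose that $\mathcal E$ holds at $E=E_n$ and that $\varepsilon=\varepsilon(E_n)$ is below a small constant. Then the equation $f^1=v_0$ has a root within $C\varepsilon r$ of $E_n$, of weight $w_n(1+O(\varepsilon))$. By (9), the total mean error in the weights of such levels is $\lesssim b^{1+\delta/8}$. This includes the full weight of the levels for which $\varepsilon$ is not small.

### 5.2. Levels near a pole

Attach to each eigenvalue $\lambda$ of $\mathcal H^0$ a random site $y$, chosen with probability equal to the squared modulus of its unit eigenvector at $y$.

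For a pair $(\lambda,y)$, let $G^j$ be the resolvent of $H^j$ with $B=\{0,y\}$ deleted. Let $U^j(E)$ have the two columns $e_a-G^j(E)H^je_a$, $a\in B$. The Schur complement onto $B$ is $S^j=U^{j*}(H^j-E)U^j$. It satisfies
$$(S^j)'=-U^{j*}U^j,\qquad v_0-f^j=S^j_{00}-|S^j_{y0}|^2/S^j_{yy},\tag{18}$$
$$U^1=U^0-G^1WU^0,\qquad S^1=S^0+U^{0*}WU^0-(WU^0)^*G^1WU^0 .\tag{19}$$
Let $\phi_0,\phi_y$ be the normalized columns of $U^0(\lambda)$. Call $\lambda$ *regular* if the following conditions hold for all $a,a'\in B$ and $j=0,1$:

1. The site $y$ is interior, $|y|>2R$, and $\phi_a$ is concentrated at $a$.
2. $\|G^j(\lambda)\|\le b^{-2\delta}L$.
3. $\|G^1(\lambda)W\phi_a\|\le b^{1/5}$ and $|\langle W\phi_{a'},G^1(\lambda)W\phi_a\rangle|\le b^{6/5}/L$.
4. $|\langle\phi_y,W\phi_0\rangle|\le r/10$.

**Lemma 6.** *The mean number of irregular eigenvalues is $\lesssim b^{2\delta}L$.*

*Proof.* The geometric restrictions exclude $O(R)$ sites. The other conditions do not involve $v_y$. By (9) it suffices to show that they fail with probability $\lesssim b^{2\delta}$ at fixed $(\lambda,y)$. For conditions 1 and 2, this follows from Lemma 3 and (11).

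Condition 4 is trivial for $y\in I$. For $y\in O$, the variable $\langle\phi_y,W\phi_0\rangle$ is a centred circular Gaussian given $H^0$. Under condition 1 its variance is
$$\sum_{x\in I,\,x'\in O}\sigma_{xx'}^2|\phi_0(x)|^2|\phi_y(x')|^2=\sigma_{0y}^2\big(1+O(b^{3\delta})\big).\tag{20}$$
Indeed, the terms with $|x|>R$ or $|x'-y|>R$ contribute at most $Cb^{12/5}/(LR)$, and (3) controls the rest. The Gaussian tail now gives condition 4.

For condition 3, let $G$ be $G^1(\lambda)$ with the added absorption $\eta=b^{3/2}\omega$. Lemma 1, with $I$ and $O$ exchanged when $a\in O$, gives
$$\mathbf E\big[\|GW\phi_a\|_\omega^2/\|\phi_a\|_\omega^2\big]\le Cb^{1/2},\tag{21}$$
and the same holds for $G^*$. Under condition 1, $\|\phi_a\|_\omega^2\le2/R$. By (11), $\|\eta^{1/2}G^1\eta^{1/2}\|\le1$ except with probability $\lesssim b^{1/2}$. The first bound in condition 3 follows from (12) and Markov's inequality. If $a$ and $a'$ lie on the same side of the cut, the second bound follows from (15).

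It remains to treat $y\in O$ and $\Theta=\langle W\phi_y,GW\phi_0\rangle$. Conjugation by $1_I-1_O$ shows that $\Theta$ is odd in $W$. Its differential is
$$d\Theta=\langle\phi_y,dW\,GW\phi_0\rangle+\langle G^*W\phi_y,dW\phi_0\rangle-\langle G^*W\phi_y,dW\,GW\phi_0\rangle .$$
In standard Gaussian coordinates, a form $\langle g',dW\,g\rangle$ has norm at most $Cb\|g'\|_\omega\|g\|_\omega$. Apply the Gaussian inequality $\mathbf E|F-\mathbf EF|\le C\,\mathbf E|\nabla F|$ [14] to the variables $W$, and then use (21) and Cauchy–Schwarz. This gives
$$\mathbf E\frac{|\Theta|}{\|\phi_0\|_\omega\|\phi_y\|_\omega}\le Cb^{5/4}.$$
So $|\Theta|\le Cb^{5/4-5\delta}/L$ with the required probability. By (13) and (21), removing the absorption changes $\Theta$ by at most $Cb^{2-5\delta}/L$, again with that probability. ∎

Now let $\lambda$ be regular and let $\zeta=E-\lambda$ satisfy $|\zeta|\le3r$. By condition 2 and interlacing, $\mathcal H^0$ has no other eigenvalue within $b^{2\delta}/L$ of $\lambda$. This distance is much larger than $r$.

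Let $D$ be the diagonal matrix of the column norms of $U^0(\lambda)$, and put $X=D_{00}^2$. We have $U^j(E)-U^j(\lambda)=\zeta G^j(E)U^j(\lambda)$. Conditions 1–3 therefore show that $U^j(E)D^{-1}$ is an isometry up to $O(b^{1/5})$. Since $S^0_{yy}(\lambda)=0$, equations (18) and (19) give
$$D^{-1}S^j(E)D^{-1}=\begin{pmatrix}\epsilon-\zeta&\bar h_j\\h_j&-\zeta\end{pmatrix}+O(b^{1/5}r),\tag{22}$$
with the same $\epsilon$ for both $j$. If $y\in I$, then $h_1=h_0$. If $y\in O$, then $h_0=0$ and $|h_1|=|h_\lambda|$. The entry $S^1_{yy}$ changes sign, so $\mathcal H^1$ has an eigenvalue within $O(b^{1/5}r)$ of $\lambda$. We call that eigenvalue *matched*.

Put $k_j(\zeta)=\zeta-\epsilon-|h_j|^2/\zeta$. For $b^{1/10}r\le|\zeta|\le3r$, equation (22) gives
$$f^j-v_0=X\big(k_j+O(b^{1/5}r)\,k_j'\big),\qquad(f^j)'=Xk_j'\big(1+O(b^{1/10})\big).$$
For the second formula we used $(f^j)'=\|U^j(1,-S^j_{y0}/S^j_{yy})^{\mathsf T}\|^2$. Also $|k_j''|\le2k_j'/|\zeta|$.

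Consequently, each zero of $k_j$ with $2b^{1/10}r\le|\zeta|\le\frac52r$ lies within $O(b^{1/5}r)$ of a root of $f^j=v_0$, and conversely. The weight of that root is $(1+O(b^{1/10}))/(Xk_j')$.

Consider an old level with $b^{2\delta}r\le|E_n-\lambda|\le2r$.

- If $y\in I$, then $k_1=k_0$. There is a new level within $O(b^{1/5}r)$ of $E_n$, of weight $w_n(1+O(b^{1/10}))$.
- If $y\in O$, then $\epsilon=E_n-\lambda+O(b^{1/5}r)$ and $w_n=(1+O(b^{1/10}))/X$. The two zeros of $k_1$ have modulus at most $\frac52r$, by condition 4. At these zeros, $1/k_1'=|\zeta|/\sqrt{\epsilon^2+4|h_\lambda|^2}$ takes the values $\theta(\epsilon,h_\lambda)$ and $1-\theta(\epsilon,h_\lambda)$. A zero with $|\zeta|<2b^{1/10}r$ has $1/k_1'=O(b^{1/10-2\delta})$ and may be dropped. Thus the two entries of $\tilde w$ that replace $w_n$ are realized by new levels, with total error $O(b^{1/20})w_n$.

### 5.3. Proof of Proposition 1

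The number of unmatched eigenvalues of $\mathcal H^1$ equals the number of irregular eigenvalues of $\mathcal H^0$. Discard the old levels within $2r$ of an eigenvalue of either kind, and those within $b^{2\delta}r$ of the spectrum of $\mathcal H^0$. These sets of energies do not depend on $v_0$. By (8) and Lemma 6, the mean discarded weight is $\lesssim b^{1+\delta}$.

A remaining level within $2r$ of a regular eigenvalue is covered by Section 5.2. Such levels have mean weight $O(rL)$, so their mean error is $O(b^{1-\delta+1/20})$. Every other remaining level satisfies $\mathcal E$ and is covered by Section 5.1.

In each case, the new levels lie in the same gap of the spectrum of $H_{I\setminus0}$ as the old level. Hence no new level is used twice. Both lists have total mass one, so the unused new weight is at most the total error already counted. The proposition follows from $|\prod\varphi(w_k)-\prod\varphi(w_k')|\le K\sum|w_k-w_k'|$. ∎

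## 6. Spectral weights: the kinetic equation

We first show that two levels rarely split in the same step:
$$\mathbf E\sum_{n\ne m}w_nw_m1\{n\text{ and }m\text{ resonant}\}\lesssim b^{1+\delta}.\tag{23}$$
Given $H_I$, a level is resonant with probability at most $CrL$. By Lemma 4, the terms with $\Pi_m(E_m)>C_1/r_1$ contribute $\lesssim b^{2\delta}rL=b^{1+\delta}$.

For the other terms, partition the line into intervals of length $r_1$. Let $\mathcal N_i$ count the eigenvalues of $H_O$ in the $i$-th interval. Let $M_i$ be the supremum of $\bar\Pi_m$ over that interval and its two neighbours. Unimodality gives $\sum_iM_i\le C/r_1$.

Given $\mathcal F_m$ and $H_O$, the probability that $m$ is resonant and $\Pi_m(E_m)\le C_1/r_1$ is at most $4r\sum_iM_i\mathcal N_i$. Since $\mathcal N_i\le1+\mathcal N_i(\mathcal N_i-1)$, (10) gives
$$\mathbf E\big[1\{n\text{ resonant}\}\,\mathcal N_i\mid\mathcal F_m\big]\le CrL+C(r_1L)^2\le C'rL .$$
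These terms contribute $O(r^2L/r_1)=O(b^{1+\delta})$, which proves (23).

Put $F=\prod_n\varphi(w_n)$ and $F_n=\prod_{m\ne n}\varphi(w_m)$. Up to an error of mean modulus $\lesssim K^2b^{1+\delta}$,
$$\prod_k\varphi(\tilde w_k)=F+\sum_nF_n\sum_{\substack{\lambda\in\operatorname{spec}H_O\\|E_n-\lambda|\le2r}}\Delta\big(w_n,\theta(E_n-\lambda,h_\lambda)\big).\tag{24}$$
Here (23) bounds the terms of second order in $\Delta$. Minami's estimate bounds the effect of summing over all $\lambda$ instead of the nearest one.

We average (24) given $H_I$ in three steps, each with mean error $\lesssim Kb^{1+\delta}$.

1. Average over $W$, and replace $h_\lambda$ by an independent circular Gaussian $h$ of variance $\sigma_{0y}^2$, where $y$ is the site attached to $\lambda$. Under regularity condition 1, this is justified by (20) and $|\partial\theta/\partial\ln|h||\le1$. The eigenvalues violating that condition are controlled by (8) and Lemma 6.
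2. Average over $H_O$. By (8), the pairs $(\lambda,y)$ have intensity $\mathbf E\rho(f_y(\lambda))\,d\lambda$. Lemma 1 with $I=B=\{y\}$ gives
$$\mathbf P\big(|f_y(\lambda)-\lambda|>k\big)\le Cb^2/k .\tag{25}$$
So the intensity is $\rho(v_0)+O(b+r+|E_n-v_0|)$. We may replace it by $\rho(v_0)$, since $\mathbf E\sum_nw_n|E_n-v_0|\le Cb$.
3. Extend the integral over $\epsilon=E_n-\lambda$ to the whole line, using $\min(\theta,1-\theta)\le2|h|^2/\epsilon^2$.

By (17), $d\epsilon=\pi|h|\,\nu(d\theta)$. Put $s'=\pi\rho(v_0)\sum_{y\in O}\mathbf E|H_{0y}|$, which is $O(b)$. Together with Proposition 1, we obtain
$$\mathbf E\,\Big|\mathbf E\Big[\prod_k\varphi(w_k^1)\,\Big|\,H_I\Big]-F-s'\sum_nF_n\mathcal L\varphi(w_n)\Big|\lesssim K^2b^{1+\delta/8}.\tag{26}$$

Over a time $s'$, the integrand in (6) changes by at most $CKw\min(s',\theta,1-\theta)$. Hence $\varphi_{s'}=\varphi+s'\mathcal L\varphi+O(Kwb^{3/2})$. The two subtracted terms in (26) may therefore be replaced by $\prod_n\varphi_{s'}(w_n)$.

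*Proof of Theorem 1(a).* Apply this estimate to the sets $\Omega\cap[-2^kL_0,2^kL_0]$, where $L_0=\lceil b^{-1/4}\rceil$, starting from the largest. The number of steps is $\lesssim1/b$, so the total error is $\lesssim K^2b^{\delta/8}$.

In the smallest box, the mean weight farther than $b^{1/2}$ from $v_0$ is $O(b)$. By interlacing, two levels lie within this distance with probability $O(b^{1/2}L_0)$. Thus $\mathbf E(1-\max_nw_n)\le Cb^{1/4}$. The contribution of this box to $s$ is $\lesssim b$. Since $c<\delta/8$, the estimate follows. The formula for $\Omega=[-N,N]$ follows from $\mathbf E|H_{0y}|=\sqrt\pi\,\sigma_{0y}/2$. ∎

## 7. Return amplitude: dephasing and finite time

We now prove Theorem 1(b). Put $L=\min(N,\lfloor b^{1-\delta}t\rfloor)$ and $I=[-L,L]$. Then $0\le\ln T-\ln L\le\ell$ and $tr_1\ge b^{-2\delta}$.

**Removing the distant sites.** We claim that
$$\mathbf E|a_N(t)-a_L(t)|\lesssim b^{1/2}.\tag{27}$$
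Suppose $N>L$. Let $f^1$ and $f^0$ be the functions $f_0$ of $H_N$ and $H_L$, and let $z=E+i/t$. Each amplitude equals
$$\frac e\pi\int e^{-iEt}\operatorname{Im}\frac1{v_0-f^j(z)}\,dE .$$
The energies $|E|>\ell$ contribute $O(b^2)$ in mean. At fixed $E$, the integral over $v_0$ of the modulus of the difference of the two imaginary parts is at most $C\min(1,|f^1-f^0|/\operatorname{Im}f^0)$. Moreover,
$$f^1(z)-f^0(z)=\langle Wu(\bar z),\mathcal G^1(z)Wu(z)\rangle,$$
where $u=u_0$ for $H_L$.

Use (16) with $\eta_0=1/t$. Outside an event of probability $\lesssim b^{1/2}$, we have $\gamma\le b^{1/4}$ and $\|A^{1/2}\mathcal G^j(z)A^{1/2}\|\le1$ for both $j$. Then (12) gives
$$\|u(z)-u^\eta\|_\eta\le\|u(z)\|_A\le2\gamma\|u^\eta\|_\eta .$$
Since $\|u(z)\|_\eta^2=\|u(z)\|_A^2+\operatorname{Im}f^0(z)$, it follows that $\|u(z)\|_A^2\le Cb^{1/2}\operatorname{Im}f^0(z)$. The same bound holds for $u(\bar z)$, because $H$ and its complex conjugate have the same law. Now (15) proves (27).

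**Randomizing the phases.** In the product $\prod_m\exp(i\operatorname{Re}\bar\xi w_me^{-iE_mt})$ for $H_L$, replace the factors one at a time by $J_0(|\xi|w_m)$. At step $m$, condition on $\mathcal F_m$. This fixes $w_m$ and all the other factors.

As a function of $E_m$, the difference between the old and the new factor has period $2\pi/t$, mean zero, and modulus at most $2|\xi|w_m$. It therefore has a primitive bounded by $C|\xi|w_m/t$.

The potential $v_0=\sum_nw_nE_n$ is affine in $E_m$. Hence $1_{\mathcal I}(v_0)\bar\Pi_m$ is unimodal, with total variation at most $2C_1/r_1$. Integrate by parts against this function, and use Lemma 4 for the remainder $\Pi_m-\bar\Pi_m$. The sum of the errors over $m$ is
$$\lesssim|\xi|\big((tr_1)^{-1}+b^{2\delta}\big)\lesssim|\xi|b^{2\delta}.$$
Theorem 1(a), with $\varphi(w)=J_0(|\xi|w)$, completes the proof. ∎

## 8. Distribution of the return probability: the limit law

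We prove Theorem 2. The conditioning event has probability of order $b^{c/2}$, and on it $d(v_0)\ln T=s+O(\ell b^{c/2})$. Theorem 1 thus gives the conditional expectations in terms of the deterministic time $s$, with error $\lesssim K^2b^{c/2}$, where $K=1+|\xi|$ in part (b). Constants now also depend on $E_0$. The error tends to zero when $K=O(e^{s/2})$.

**Moments.** Both $|a_N(t)|$ and $|Z_s|$ are at most one. Average their characteristic functions over the circles $|\xi|=k$ and $|\xi|=2k$, with $k=b^{c/12}$, and expand $J_0$ to fourth order. This shows that their absolute moments of orders two and four differ by $\lesssim b^{c/6}$, which is $o(e^{-2s})$.

Put $\Sigma_q=\sum_jm_j(s)^q$. Then
$$\mathbf E|Z_s|^2=\mathbf E\Sigma_2=e^{-s},\qquad\mathbf E|Z_s|^4=2\mathbf E\Sigma_2^2-\mathbf E\Sigma_4,\qquad\mathbf E\Sigma_4=e^{-15s/8}.$$
A split of a mass $m$ lowers $\Sigma_2$ by $2\theta(1-\theta)m^2$. Since $\int\theta(1-\theta)d\nu=\frac12$ and $\int\theta^2(1-\theta)^2d\nu=\frac1{16}$,
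$$\partial_s\mathbf E\Sigma_2^2=-2\,\mathbf E\Sigma_2^2+\tfrac14\mathbf E\Sigma_4 .$$
Thus $\mathbf E\Sigma_2^2=2e^{-15s/8}-e^{-2s}$, which gives (7).

**An exact solution.** The function $\Psi(u)=(1+u)e^{-u}$ from [10] satisfies
$$\Psi(\theta u)\Psi((1-\theta)u)-\Psi(u)=\theta(1-\theta)u^2e^{-u}=-\theta(1-\theta)\,u\Psi'(u).$$
Therefore $\Psi(ke^{-s/2}w)$ solves (6) for every $k\ge0$.

Solutions of (6) among test functions with bounded $K$ are unique. To see this, measure the difference of two solutions in the norm $\sup_w|\cdot|/w$, and restrict $\nu$ to $[\epsilon,1-\epsilon]$. The omitted part has norm $O(K\sqrt\epsilon)$. In the retained part, the gain term is Lipschitz with constant equal to the loss rate. Duhamel's formula and Gronwall's inequality bound the difference by $CKs\sqrt\epsilon$, and we let $\epsilon\to0$.

It follows that, for every $s$,
$$\mathbf E\prod_j\Psi\big(ke^{s/2}m_j(s)\big)=\Psi(k).\tag{28}$$

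**Convergence.** Each of $J_0(\sqrt2\,u)$ and $e^{-u^2/2}$ differs from $\Psi(u)$ by at most $Cu^{5/2}$ for $u\ge0$. By (5), replacing $\Psi$ on the left of (28) by either function costs at most
$$Ck^{5/2}e^{5s/4}\,\mathbf E\Sigma_{5/2}=Ck^{5/2}e^{-(4/\pi-5/4)s}.$$
This tends to zero as $s\to\infty$, because $4/\pi>5/4$. Returning to the matrix, with $T=N$ in the first formula, we get
$$\mathbf Ee^{-\lambda e^s\bar p_N}\to\Psi(\sqrt{2\lambda}),\qquad\mathbf E\exp\big(i\operatorname{Re}\bar\xi e^{s/2}a_N(t)\big)\to\Psi(|\xi|/\sqrt2).$$

The first limit is the Laplace transform of $1/\chi_3^2$. The second is therefore the characteristic function of $\mathcal Z/\sqrt{\chi_3^2}$, where $\mathcal Z$ is an independent circular complex Gaussian with $\mathbf E|\mathcal Z|^2=1$. Finally,
$$\mathbf P\big(|\mathcal Z|^2>y\chi_3^2\big)=\mathbf Ee^{-y\chi_3^2}=(1+2y)^{-3/2}.$$
Together with (7), this proves (2) and Theorem 2. ∎

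## 9. Conclusion

In the regime of Theorem 2, the limiting law of the normalized return probability is that of a product of two independent factors. One is the exponential variable produced by interference. The other is an inverse chi-squared variable, which is the limit of the rescaled time average. The latter has infinite variance, and correspondingly the relative variance of the return probability grows as $3T^{d(E_0)/8}$.

The proof also gives the power law for the mean, with the same leading exponent in time and in size, beyond the perturbative range $b\ln T\ll1$ of [3]. It uses no regularization of the model, and the result does not depend on the short-range profile in (3).

All statements are limits as $b\to0$ in the unitary class, and the constant $c$ has not been optimized. They do not determine the $b^2$ term of $d_2$, so the question of its universality raised in [3] is not settled here.

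## Appendix A. Proof of (11)

The first bound follows by integrating $\operatorname{Im}(v_x-\zeta)^{-1}$ against $\rho$. The second is a weak-$L^1$ estimate of the kind used in [15].

On the support of $A$, with deleted sites omitted, write $A^{1/2}GA^{1/2}=M^{-1}$. By the Schur formula, $M$ is the sum of $\operatorname{diag}(v_x/A(x))$ and a matrix independent of these $v_x$. Also $\operatorname{Im}M\le0$. Hence $\mathbf E\operatorname{tr}\operatorname{Im}(M-i/k)^{-1}\le C\operatorname{tr}A$.

If $\|M^{-1}\|>k$, then $\|(M-i/k)^{-1}\|>k/2$, and so
$$\operatorname{tr}\operatorname{Im}(M-i/k)^{-1}\ge k^{-1}\|(M-i/k)^{-1}\|^2>k/4 .$$
Markov's inequality gives the claim. ∎

## Appendix B. Failure of the scaling in larger systems

We prove Theorem 3. The mechanism is that site $0$ overlaps with a nearby state in the tail of the spectrum, where resonances are rare.

Call a site $y\in[1,\ell^5]$ *special* if $e^{-v_y^2}\le\ell^{-4}$. This has probability of order $\ell^{-4}/\sqrt{\ln\ell}$. So a special site exists with probability tending to one, and their mean number is at most $\ell$.

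Apply Theorem 1(a) with the origin moved to $y$ and $\varphi(w)=e^{-w^2}$. At a special site $s\le C\ell^{-2}$. Hence
$$\sum_{y\le\ell^5}\mathbf E\Big[1\{y\text{ special}\}\Big(1-\sum_n|\psi_n(y)|^4\Big)\Big]\le C\ell^{-1}+C\ell^5b^c\to0 .$$
With probability tending to one, some eigenvector $\psi$ therefore has $|\psi(y)|^2\ge\frac12$ at some $y\in[1,\ell^5]$.

Fix $y$ in this range and $|E|\le\ell$. The component of $u_y(E)$ at $0$ equals $-\mathcal G_{00}H_{0y}$ plus terms independent of $H_{0y}$, where $\mathcal G$ has $y$ deleted. By (25), $|\mathcal G_{00}|\ge1/(3\ell)$ except with probability $O(b^2)$. The Gaussian density of $H_{0y}$ then shows that this component has modulus below $b^{6/5}$ with probability $\lesssim b^{2/5}$.

Use (8) for $|E|\le\ell$, the bound $O(b^2)$ for the other energies, and a union bound over $y$. With probability tending to one, the eigenvector found above satisfies $|\psi(0)|\ge b^{6/5}|\psi(y)|$. Then $\bar p_N\ge|\psi(0)|^4\ge b^{24/5}/4\ge b^5$. ∎

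## References

[1] F. Wegner, Z. Phys. B **36**, 209 (1980).

[2] J. T. Chalker, G. J. Daniell, Phys. Rev. Lett. **61**, 593 (1988); J. T. Chalker, Physica A **167**, 253 (1990).

[3] V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko, *Return probability and scaling exponents in the critical random matrix ensemble*, arXiv:1104.3872; see also the same authors with E. Cuevas, Phys. Rev. B **82**, 161102(R) (2010).

[4] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[5] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990); arXiv:cond-mat/9908178.

[6] A. D. Mirlin, F. Evers, Phys. Rev. B **62**, 7920 (2000).

[7] Y. V. Fyodorov, A. Kupiainen, C. Webb, *Towards rigorous analysis of the Levitov–Mirlin–Evers recursion*, arXiv:1509.01366.

[8] W. Chen, G. Lemarié, J. Gong, *Critical dynamics of long-range quantum disordered systems*, arXiv:2307.00999.

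[9] J. Fan, F. Yang, J. Yin, *Localization lengths of power-law random band matrices*, arXiv:2604.12248.

[10] A. Baldassarri, U. Marini Bettolo Marconi, A. Puglisi, Europhys. Lett. **58**, 14 (2002).

[11] L. Pareschi, G. Toscani, J. Stat. Phys. **124**, 747 (2006).

[12] J. Bertoin, *Random Fragmentation and Coagulation Processes* (Cambridge University Press, 2006), Chapter 3; Ann. Inst. H. Poincaré Probab. Statist. **38**, 319 (2002).

[13] F. Wegner, Z. Phys. B **44**, 9 (1981); N. Minami, Commun. Math. Phys. **177**, 709 (1996); J.-M. Combes, F. Germinet, A. Klein, J. Stat. Phys. **135**, 201 (2009).

[14] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, 167 (1986).

[15] M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker, G. Stolz, Invent. Math. **163**, 343 (2006).
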